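\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of Calibration for Generalized Conformal\\ Predictive Systems Under Distributional Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized conformal predictive systems (GCPS) turn an in-sample calibrated regression procedure into a band of CDFs that contains an out-of-sample calibrated forecast. Jonkers and Ziegel showed that, with permutation weights, this holds for every joint law of the data. They argue separately for probabilistic, isotonic, and auto-calibration. We prove the whole theorem with one finite sum. Each notion is by definition a list of inequalities $\E h(F,Y)\le 0$, and any such inequality passes from the sample to the test point when we sum over the possible ranks of that point. The proof needs no disintegration, no iterated conditioning, and no density. It covers ties and repairs the isotonic step of the original argument.
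\end{abstract}

\section{Introduction}
A predictive distribution is a sound basis for decisions only if it is \emph{calibrated}, meaning that its probabilities agree with what is later observed \citep{gneiting}. Conformal predictive systems offer a finite-sample form of this property: they report a band of CDFs, one member of which is probabilistically calibrated \citep{vovk}. \citet{allen} showed that stronger notions are also available for exchangeable data. The band inherits isotonic calibration or auto-calibration from any regression procedure that has the property \emph{in-sample}.

\citet{jz} removed the exchangeability assumption. They weight each observation by the probability that it is the test point, given the unordered sample. Their proof passes to the conditional law of the test point and then carries each calibration notion back to the original law by an argument of its own. Two of the notions already involve conditioning on the forecast, in one case through a $\sigma$-lattice. Those arguments must therefore handle one conditioning inside another.

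In this paper, we remove the conditioning from the calibration notions \emph{before} the data enter. What remains is a list of bounded \emph{tests} $h$, each of which must have nonpositive mean. The list is the same for every law, so it suffices to treat one arbitrary test. Let $L_j$ be its value at the $j$th smallest observation, let $p_j$ be the weight of that observation, and let $J$ be the rank of the test point. In-sample calibration says that $\sum_j p_jL_j\le0$, and the definition of the weights gives
\[
\E L_J=\E\sum_j p_jL_j\le 0 .
\]
This is the only computation in the proof.

\paragraph{Contributions.}
The theorems below are due to \citet{jz}; our contributions concern the proof of the first.
(i) We replace its three arguments by the computation above, which uses only the defining identity of the conditional probabilities of $n+1$ events.
(ii) We cover arbitrary joint laws, including ties, zero weights, and weights that depend on the test response, with no case distinctions.
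(iii) We show that the two conditions asserted in the isotonic step of \citep{jz} can fail, while the conclusion of that step stands.
Appendix~\ref{app:related} credits the earlier ideas that we use.

\section{Problem setup}
\label{sec:setup}
\paragraph{Data and goal.}
Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n+1$, be random elements of a standard Borel space $\mathcal Z=\mathcal X\times\R$. Everything except $Y_{n+1}$ is observed, and we seek a band that contains a calibrated forecast of $Y_{n+1}$.

Let $\mathcal D$ be the set of CDFs on $\R$, with the Borel $\sigma$-field of weak convergence; this $\sigma$-field is generated by the maps $D\mapsto D(y)$. Let $\mathcal M_1$ be the set of finitely supported laws on $\mathcal Z$, with the $\sigma$-field generated by the maps $\mu\mapsto\mu(A)$. A \emph{distributional regression procedure} is a measurable map $G:\mathcal M_1\times\mathcal X\to\mathcal D$.

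\begin{definition}[Calibration \citep{allen,az}]
\label{def:cal}
As a forecast of a real random variable $Y$, a random CDF $F$ is
\begin{enumerate}
\item[(i)] \emph{probabilistically calibrated} if $\Prob(F(Y)\le u)\le u\le\Prob(F(Y-)<u)$ for each $u\in(0,1)$;
\item[(ii)] \emph{isotonically calibrated} if $\Prob(Y>y\mid\mathcal A(F))=1-F(y)$ a.s.\ for each $y\in\R$;
\item[(iii)] \emph{auto-calibrated} if $\Prob(Y>y\mid F)=1-F(y)$ a.s.\ for each $y\in\R$.
\end{enumerate}
A procedure $G$ has one of these properties \emph{in-sample} if $G[\mu,X]$ has it as a forecast of $Y$ whenever $(X,Y)\sim\mu\in\mathcal M_1$.
\end{definition}

In (ii), the $\sigma$-lattice $\mathcal A(F)$ consists of the events $\{F\in U\}$, where $U\subseteq\mathcal D$ is a Borel \emph{upper set} for the stochastic order. That is, if $D\in U$ and the CDF $D'$ satisfies $D'\le D$ pointwise, then $D'\in U$. For integrable $T$ and $V$, the statement $V=\E(T\mid\mathcal A)$ means that $\{V>a\}\in\mathcal A$ for all $a\in\R$ and
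\begin{equation}
\label{eq:lattice}
\E[(T-V)\one_A]\le0\quad\text{for }A\in\mathcal A,
\qquad
\E[(T-V)\one_A]=0\quad\text{for }A\in\sigma(V).
\end{equation}
These are Definitions~3.1 and~2.1 of \citet{az}; the latter follows \citet{brunk}. We use no theorem about $\sigma$-lattices.

\paragraph{Permutation weights through ranks.}
Every standard Borel space is Borel isomorphic to a Borel subset of $\R$ \citep[Section~15.B]{kechris}. Order $\mathcal Z$ by one such isomorphism, and let $s(z)$ be the increasing rearrangement of $z\in\mathcal Z^{n+1}$. The unordered sample and the rank of the test point are then represented by
\[
S:=s(Z_{1:n+1})=(Z_{(1)},\dots,Z_{(n+1)}),
\qquad
J:=\min\{j:Z_{(j)}=Z_{n+1}\}.
\]
Write $Z_{(j)}=(X_{(j)},Y_{(j)})$. Fix any measurable map $p$ from $\mathcal Z^{n+1}$ to probability vectors such that
\begin{equation}
\label{eq:p}
p_j(S)=\Prob(J=j\mid S)\quad\text{a.s.},\qquad j=1,\dots,n+1.
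\end{equation}
The \emph{permutation weights} $w_i(z)\ge0$ are these probabilities listed in the original order:
\begin{equation}
\label{eq:w}
M(z):=\sum_{i=1}^{n+1}w_i(z)\,\delta_{z_i}
=\sum_{j=1}^{n+1}p_j(s(z))\,\delta_{s_j(z)}.
\end{equation}
The mass of a repeated value may be shared among its copies in any way. Appendix~\ref{app:weights} checks that these are the weights of \citep{jz}.

\paragraph{Predictive system at test time.}
For a candidate response $y'$, put $\mu^{y'}:=M(Z_{1:n},(X_{n+1},y'))$. The predictive system $\Pi[X_{n+1}]$ is the set of CDFs that lie between
\begin{equation}
\label{eq:band}
\Pi_\ell(y):=\inf_{y'\in\R}G[\mu^{y'},X_{n+1}](y)
\qquad\text{and}\qquad
\Pi_u(y):=\sup_{y'\in\R}G[\mu^{y'},X_{n+1}](y).
\end{equation}
The weighted empirical law of the full sample is $\widetilde\mu:=M(Z_{1:n+1})$.

\section{Calibration under distributional shifts}
\label{sec:main}
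We now state Theorem~1 of \citet{jz}. The point to keep in mind is that, by \eqref{eq:w}, $\widetilde\mu$ is a function of $S$. Hence $S$ determines all $n+1$ in-sample forecasts, and $J$ merely selects one of them.

\begin{theorem}[GCPS with known weights]
\label{thm:main}
Let $Z_{1:n+1}$ have any joint law, let $G$ be a distributional regression procedure, and put $F^\star:=G[\widetilde\mu,X_{n+1}]$. Then $F^\star\in\Pi[X_{n+1}]$, and the following hold.
\begin{enumerate}
\item[(i)] If $G$ is in-sample probabilistically calibrated, then for each $u\in(0,1)$,
\[
\Prob\big(F^\star(Y_{n+1})\le u\big)\le u\le\Prob\big(F^\star(Y_{n+1}-)<u\big).
\]
\item[(ii)] If $G$ is in-sample isotonically calibrated, then for each $y\in\R$,
\[
\Prob\big(Y_{n+1}>y\mid\mathcal A(F^\star)\big)=1-F^\star(y)\quad\text{a.s.}
\]
\item[(iii)] If $G$ is in-sample auto-calibrated, then for each $y\in\R$,
\[
\Prob\big(Y_{n+1}>y\mid F^\star\big)=1-F^\star(y)\quad\text{a.s.}
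\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Other calibration notions]
The proof applies unchanged to any property of the form ``$\E h(F,Y)\le0$ for all $h\in\mathcal H$'', where $\mathcal H$ is a fixed class of bounded measurable functions. Threshold calibration, $\Prob(Y\le y\mid F(y))=F(y)$, is an example. Its tests are the second family in row (ii) of the table in Appendix~\ref{app:main}.
\end{remark}

\section{Calibration under weight uncertainty}
For completeness, we also record Theorem~2 of \citet{jz}. Let $\mathcal W\subseteq[0,\infty)^{n+1}$ be a data-dependent set, such as their weight-uncertainty box, and let $w^\star:=w(Z_{1:n+1})$ be the true weight vector. Define the band $\Pi^{\mathcal W}$ as in \eqref{eq:band}, with $\mu^{y'}$ replaced by the normalization of
\[
\sum_{i=1}^n v_i\,\delta_{Z_i}+v_{n+1}\,\delta_{(X_{n+1},y')},
\]
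and with both extrema taken over all $y'\in\R$ and all nonzero $v\in\mathcal W$.

\begin{theorem}[GCPS with uncertain weights]
\label{thm:robust}
On the event $\{w^\star\in\mathcal W\}$, the band $\Pi^{\mathcal W}$ contains the forecast $F^\star$ of Theorem~\ref{thm:main}. Consequently, if $\mathcal W$ covers $w^\star$ at level $1-\alpha$, for fixed $n$ or asymptotically, then $\Pi^{\mathcal W}$ covers $F^\star$ at that level in the same sense.
\end{theorem}

\section{Conclusion}
The three calibration guarantees for weighted GCPS are instances of one fact: a test with nonpositive weighted average over every sample has nonpositive mean at the test point. The choice of calibration notion only decides which tests are used.

\paragraph{Limitations.}
We simplify the proof and leave the method as it is. The weights depend on the law of the data and may be hard to obtain, and $F^\star$ depends on the unobserved response. Like the original proof, ours conditions on the unordered sample, since this is how the weights are defined.

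\appendix
\section*{Appendix overview}
Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:weights} matches our notation to that of \citep{jz}. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:example} gives an example concerning the original isotonic step; the proofs do not depend on it.

\section{Related work}
\label{app:related}
The closest work is that of \citet{jz}, which contains the only earlier proof of Theorem~\ref{thm:main} known to us. They model it on the proof for exchangeable data by \citet{allen}. Weights obtained by conditioning on the unordered sample come from \citet{tibshirani}, and were extended by \citet{prinster} and \citet{barber}.

The use of the true test label to identify the calibrated forecast comes from Venn prediction; see \citet{petej}. For point forecasts and exchangeable data, \citet{vdl} turn in-sample first-order conditions into identities for expectations. Step~B below is a weighted, one-sided form of that averaging argument. \citet{gz} treat mean forecasts by conditioning on the empirical measure. These results do not cover arbitrary joint laws or conditioning on $\sigma$-lattices.

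Describing calibration by a class of tests is also an established idea. It underlies outcome indistinguishability \citep{dwork,gopalan} and the payoff formulation of online calibration by \citet{marx}. Our observation is that all three notions in Theorem~\ref{thm:main}, including the $\sigma$-lattice one, have this form once inequalities are allowed, and that a sum over ranks then finishes the proof.

\section{Permutation weights for an arbitrary joint law}
\label{app:weights}
A map $p$ satisfying \eqref{eq:p} always exists. Any versions of the $n+1$ conditional probabilities are measurable functions of $S$ and form a probability vector almost surely. Reset them to $(1,0,\dots,0)$ where they do not.

A function $f$ on $\mathcal Z^{n+1}$ is symmetric exactly when $f=f\circ s$, so conditioning on $S$ is conditioning on the unordered sample. For $z$ with distinct entries, \eqref{eq:w} says that $w_i(z)=p_j(s(z))$, where $j$ is the rank of $z_i$. This is the conditional probability that the test point is $z_i$, which is the definition in \citep[Eq.~(2)]{jz}. Thus our $\mu^{y'}$ is their $\mu_{\mathrm{obs}}^{y'}+w^\star_{n+1}(y')\delta_{(X_{n+1},y')}$, and $\widetilde\mu$, $F^\star$, and $\Pi[X_{n+1}]$ are the same objects. Unnormalized weights give the same objects too, because the measure is normalized before $G$ is applied.

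\section{Proofs}
\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:main}: GCPS with known weights}
\label{app:main}

\paragraph{Relation to the proof of \citet{jz}.}
Their proof has one step for each notion. Written out in full, it relies on three facts about conditioning:
\begin{itemize}
\item The test point has a regular conditional law given the unordered sample, and $\widetilde\mu$ may be held fixed when integrating against it (disintegration; their Step~A).
\item The test point also has law $\widetilde\mu$ given the random measure $\widetilde\mu$ alone (their Steps~B and~C).
\item Conditioning on the forecast under this random law agrees with conditioning on the pair $(F^\star,\widetilde\mu)$, after which $\widetilde\mu$ is integrated out (their Step~C).
\end{itemize}
The proof below uses none of these. Its first step restates Definition~\ref{def:cal}, and its second step is the same for all notions.

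\begin{proof}
Since $\mu^{Y_{n+1}}=\widetilde\mu$, the forecast $F^\star$ is one of the CDFs over which the extrema in \eqref{eq:band} are taken. Hence $F^\star\in\Pi[X_{n+1}]$.

\medskip\noindent\textbf{Step A (the tests).}
For $D\in\mathcal D$ and $t\in\R$, put $r_y(D,t):=\one\{t>y\}-(1-D(y))$. Each notion in Definition~\ref{def:cal} holds if and only if $\E h(F,Y)\le0$ for all $h$ in its row of the following table.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
 & Tests $h(D,t)$ & Parameters\\
\midrule
(i) & $\one\{D(t)\le u\}-u$,\quad $u-\one\{D(t-)<u\}$ & $u\in(0,1)$\\
(ii) & $r_y\,\one\{D\in U\}$,\quad $\pm r_y\,\one\{D(y)\in B\}$ & $y\in\R$, $U$ a Borel upper set, $B\subseteq\R$ Borel\\
(iii) & $\pm r_y\,\one\{D\in C\}$ & $y\in\R$, $C\subseteq\mathcal D$ Borel\\
\bottomrule
\end{tabular}
\end{center}
Row (i) is immediate, and row (iii) is the definition of conditional probability given $F$. Row (ii) is \eqref{eq:lattice} with $T=\one\{Y>y\}$ and $V=1-F(y)$. The remaining requirement $\{V>a\}\in\mathcal A(F)$ always holds, because $\{D:1-D(y)>a\}$ is a Borel upper set. All tests are bounded and measurable; for row (i), use $D(t)=\inf_{q>t}D(q)$ and $D(t-)=\sup_{q<t}D(q)$ with $q$ rational.

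\medskip\noindent\textbf{Step B (the sum over ranks).}
Suppose that $G$ has one of the three properties in-sample, and let $h$ be a test in that row. By \eqref{eq:w}, $\widetilde\mu=\sum_jp_j(S)\delta_{Z_{(j)}}$, so each
\[
L_j:=h\big(G[\widetilde\mu,X_{(j)}],\,Y_{(j)}\big)
\]
is a bounded measurable function of $S$. For every value of $S$, in-sample calibration at the law $\widetilde\mu$ says that $\sum_jp_j(S)L_j\le0$. Since $Z_{n+1}=Z_{(J)}$, \eqref{eq:p} gives
\[
\E\,h(F^\star,Y_{n+1})
=\sum_{j=1}^{n+1}\E\big[\one\{J=j\}\,L_j\big]
=\E\sum_{j=1}^{n+1}p_j(S)\,L_j\le0 .
\]
By Step~A, $F^\star$ has the same property as a forecast of $Y_{n+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}
\begin{proof}
We argue as in \citep{jz}. If $w^\star\in\mathcal W$, the choice $v=w^\star$, $y'=Y_{n+1}$ is admissible in the extrema defining $\Pi^{\mathcal W}$, and it yields $F^\star$. So $F^\star\in\Pi^{\mathcal W}$ on an event of probability $\Prob(w^\star\in\mathcal W)$. By assumption, this probability, or its lower limit as $n\to\infty$, is at least $1-\alpha$.
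\end{proof}

\section{Additional details on the isotonic step}
\label{app:example}
Step~B of \citep[Appendix~C.1]{jz} derives item (ii) from the assertion that
\begin{equation}
\label{eq:old}
\E\big[\one\{Y_{n+1}\le y\}\one_A\big]\le\E\big[F^\star(y)\one_A\big]
\end{equation}
for $A\in\mathcal A(F^\star)$, with equality for all $A\in\sigma(F^\star)$. Definition~\eqref{eq:lattice} calls for the reverse inequality, and for equality only on $\sigma(F^\star(y))$. Equality on $\sigma(F^\star)$ for all $y$ would be auto-calibration. The following example shows that both parts of the assertion can fail under the hypothesis of item (ii).

Take $\mathcal X=\{0,1\}$ and, identifying laws on $\R$ with their CDFs, put
\[
\mu_0=\tfrac12\delta_{(0,2)}+\tfrac14\delta_{(1,1)}+\tfrac14\delta_{(1,3)},
\qquad
D_0=\tfrac14\delta_1+\tfrac34\delta_2,
\qquad
D_1=\tfrac14\delta_1+\tfrac14\delta_2+\tfrac12\delta_3 .
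\]
Let $G[\mu_0,x]=D_x$. For $\mu\ne\mu_0$, let $G[\mu,x]$ be the response marginal of $\mu$, which passes all tests in row (ii) under $\mu$.

Now let $(X,Y)\sim\mu_0$. Since $D_1\le D_0$ and $D_1\ne D_0$, the only nontrivial event in $\mathcal A(D_X)$ is $\{X=1\}$. For $y\notin[1,2)$ we have $D_x(y)=\Prob(Y\le y\mid X=x)$, so the tests in row (ii) have mean zero. For $y\in[1,2)$, the value $D_X(y)=\frac14$ is constant, and
\[
\E\,r_y(D_X,Y)=0,\qquad \E\big[r_y(D_X,Y)\one\{X=1\}\big]=-\tfrac18 .
\]
Hence $G$ is in-sample isotonically calibrated.

Finally, let $n=2$, draw $Z_3$ from $\mu_0$, and let $Z_1,Z_2$ be the other two atoms in increasing order. Then $S$ is constant, $\widetilde\mu=\mu_0$, and $F^\star=D_{X_3}$. For $y=1$ and $A=\{X_3=1\}\in\mathcal A(F^\star)$, the left side of \eqref{eq:old} is $\frac14$ and the right side is $\frac18$. The error is confined to the form of the lattice conditions, and the statement of Theorem~\ref{thm:main} is unaffected.

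\end{document}
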